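\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\rec}{\mathrm{recall}}
\newcommand{\pre}{\mathrm{precision}}
\newcommand{\piOR}{\pi_{\mathrm{OR}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obsr}[thm]{Observation}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\title{Multi Stage Screening Revisited: Short Proofs with One Number per Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a firm that sends applicants through $k$ fixed tests before an
interview, and that must give qualified applicants of every group the same chance
of getting through. Blum, Stangl and Vakilian showed how such a firm can maximize
precision. They also showed that any linear combination of precision and recall,
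or of their reciprocals, can be optimized exactly in exponential time and
approximately by an FPTAS.

We give a shorter, self-contained proof of these results. We describe each
group's rule at each stage by one number, the reciprocal of its true positive
rate. Raising this number never hurts precision, so a dynamic program has to round
only recall. The best ratio of false to true positive rate is piecewise affine in
this number, so one exchange argument gives the structure of optimal policies.
The running times improve as well. With $|\cX|$ groups, the FPTAS for linear
combinations takes time $O(|\cX|k^3\epsilon^{-2}\log^2(1/\epsilon))$, and the
exact algorithm is polynomial in $|\cX|$.
\end{abstract}

\section{Introduction}
Consider a hiring pipeline whose tests are already in place. The firm knows how
often qualified and unqualified members of each group pass each test. Its only
freedom is to choose, for each group and stage, the probability of promoting
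someone who passes and the probability of promoting someone who fails. It wants
its interviewees to be qualified (precision) and its qualified applicants to be
interviewed (recall). It must also satisfy Equal Opportunity~\citep{hps}, which
says that recall is the same in all groups.

This problem was posed and solved by \citet{bsv}. Their exact algorithm rests on
a sequence of exchange arguments, one for each way in which a policy can be
fractional. Their FPTAS discretizes both the true and the false positive rate, and
then bounds the effect of the two errors on precision.

Most of this work can be avoided by a change of variables. Discarding applicants
at random lowers a group's true positive rate and leaves its \emph{ratio} of false
to true positive rate unchanged. Under Equal Opportunity, precision depends only
on these ratios. So we may round true positive rates down, as far as is needed to
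make the groups agree, and lose no precision at all.

\subsection{Our Results}
We reprove the main results of \citet{bsv} at full strength: the precision theorem
(their Theorems 3.3 and 3.4), the structure of optimal policies (Lemma 4.5), the
exact algorithms (Theorems 4.6 and 4.7) and the approximation schemes (Theorems
4.10 and 4.11). The numbering is that of the arXiv version. No result from that
paper, or from any other, is used in the proofs.

The precision theorem already had a short proof, which we only condense into an
identity. The simplification lies in getting the remaining results from the same
identity.
\begin{itemize}
\item \textbf{Structure.} Lemma~\ref{lem:exchange} multiplies out two affine
factors. With the one-stage calculation of Lemma~\ref{lem:stage}, it replaces five
separate arguments (their Lemmas 4.2, 4.4, 4.5 and B.1, and Claim 4.3), two of
which compute second derivatives of rational functions.
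\item \textbf{Exact algorithm.} The original enumeration leaves a continuous
optimization problem in each configuration. Lemma~\ref{lem:anchor} removes it, so
we only compare finitely many explicit policies.
\item \textbf{FPTAS.} Lemma~\ref{lem:dp} needs no grid or cutoff for false
positive rates, no linear programs, and no error estimate for precision. Its
policies satisfy Equal Opportunity exactly by construction.
\end{itemize}
The running times compare as follows. In the last row both bounds treat the
smallest pass rate of qualified applicants as a constant, as the original proof
does. Theorem~\ref{thm:fptas-g} makes that dependence explicit.
\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{bsv} & This paper\\
\midrule
Exact, both objectives & $O(k^{|\cX|}2^{k|\cX|})$
  & $O(|\cX|^2k4^k)$; $O(k2^k)$ if $|\cX|=1$\\
FPTAS, linear combination & $O(|\cX|k^5\epsilon^{-4}\log^4(1/\epsilon))$
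  & $O(|\cX|k^3\epsilon^{-2}\log^2(1/\epsilon))$\\
FPTAS, reciprocals & $O(|\cX|k^7\epsilon^{-4}(\log^2(1/\epsilon)+k^2))$
  & $O(|\cX|k^5\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
The closest work is that of \citet{bsv}, which also appears as a chapter of
\citet{stangl}. We know of no other proof of its algorithmic results. Besides the
model, we take several ideas from it: the Opportunity Ratio policy and its random
discarding, trading two stages against each other at fixed recall and appealing to
concavity, the geometric grid, and the use of simple policies to rule out very
small recall. What we add is the parametrization, the rounding that preserves
precision, and Lemma~\ref{lem:anchor}.

\citet{hps} describe the rates obtainable by post-processing one binary test, and
Lemma~\ref{lem:stage} is the efficient boundary of their region in different
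coordinates. They also enforce Equal Opportunity by searching over a common true
positive rate. Their problem has one stage and is convex, whereas ours involves
products over stages.

Our optimization tools are classical. The recurrence we use is the allocation
recurrence of \citet{bellman}, and rounding followed by dynamic programming is the
method of \citet{ik}. Optima with at most one fractional coordinate are familiar
from continuous knapsack with convex utilities~\citep{lpr}, and moving two
coordinates until one reaches a boundary is the basic step of pipage
rounding~\citep{as}. Joint tuning of the stages of a classifier cascade, without a
fairness constraint, is studied by \citet{luo}.

Other models of fairness in multi-stage selection are considered by \citet{bower},
\citet{emelianov} and \citet{clm}.

\subsection{Roadmap}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:precision} treats
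precision alone. Section~\ref{sec:reduction} reduces each stage to one number. The
exact algorithm (Section~\ref{sec:exact}) and the FPTAS (Section~\ref{sec:fptas})
follow from this reduction independently of each other.
Section~\ref{sec:alternate} comments on variants of the model.

\section{Preliminaries}\label{sec:model}
\subsection{Definitions}
There are $k\ge1$ stages and a finite set $\cX$ of disjoint groups. Group $X$ has
a mass $q_X\ge0$ of qualified applicants and a mass $u_X\ge0$ of unqualified ones.
We assume $\|q\|_1=\sum_Xq_X>0$ and put $w_X:=u_X/\|q\|_1$.

\begin{defn}[\bf Test Statistics]
A member of $X$ passes test $i$ with probability $a_X^i$ if qualified and $b_X^i$
if unqualified, independently of the other stages. Tests are \emph{minimally
effective}: $0\le b_X^i<a_X^i\le1$. We write $\beta_X^i:=b_X^i/a_X^i\in[0,1)$.
\end{defn}
In \citet{bsv}, $a_X^i$ and $b_X^i$ are called $\tau^i_{X1}$ and $\tau^i_{X0}$. We
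drop the indices when the group and stage are fixed.

\begin{defn}[\bf Promotion Policy]
A \emph{rule} $(x,y)\in[0,1]^2$ promotes an applicant with probability $x$ after a
pass and $y$ after a failure. Its true and false positive rates are
\[
M=ax+(1-a)y,\qquad N=bx+(1-b)y .
\]
A \emph{policy} $\pi$ assigns a rule to each group and stage. The rule $(1,1)$
\emph{bypasses} the test, and $(1,0)$ \emph{fully uses} it.
\end{defn}

\begin{defn}[\bf Equal Opportunity, Recall and Precision]
A policy satisfies \emph{Equal Opportunity} if $\prod_iM_X^i$ has the same value
$r$ for all $X\in\cX$. In that case
\[
\rec(\pi)=r,\qquad
\pre(\pi)=\frac{\|q\|_1\,r}{\|q\|_1\,r+\sum_Xu_X\prod_iN_X^i}.
\]
\end{defn}
A policy with $r=0$ interviews no qualified applicant, and we require $r>0$
throughout.

\subsection{Formal Problem Statement}
We measure an Equal Opportunity policy by two costs, $s:=1/\rec$ and $v:=1/\pre$.
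Since $r=\prod_iM_X^i$ for every $X$,
\begin{equation}\label{eq:costs}
s(\pi)=\prod_{i=1}^k\frac1{M_X^i}\quad\text{for every }X,
\qquad
v(\pi)=1+\sum_{X\in\cX}w_X\prod_{i=1}^k\frac{N_X^i}{M_X^i}.
\end{equation}
Given $\alpha\in[0,1]$, the task is to find an Equal Opportunity policy that
maximizes $f_\alpha$, or one that minimizes $g_\alpha$, where\footnote{For
$\alpha>1$ there is no optimum, since discarding half of all applicants at random
improves any policy.}
\[
f_\alpha=(1-\alpha)\,\rec+\alpha\,\pre=\frac{1-\alpha}{s}+\frac{\alpha}{v},
\qquad
g_\alpha=\frac{1-\alpha}{\rec}+\frac{\alpha}{\pre}=(1-\alpha)s+\alpha v .
\]
Both $f_\alpha$ and $-g_\alpha$ are convex functions of $(s,v)\in[1,\infty)^2$ and
are non-increasing in each variable. Running times count arithmetic operations and
comparisons.

\section{Maximizing Precision Subject to Equal Opportunity}\label{sec:precision}
All of our proofs start from one identity.

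\begin{obsr}
Every rule $(x,y)$ satisfies $N-\beta M=(1-\beta)y$, because $\beta a=b$. Hence,
if $M>0$,
\begin{equation}\label{eq:identity}
\frac NM=\beta+(1-\beta)\,\frac yM .
\end{equation}
\end{obsr}

\begin{defn}[\bf Opportunity Ratio Policy~\citep{bsv}]
Let $r_0:=\min_X\prod_ia_X^i$. For group $X$, the policy $\piOR$ applies the rule
$(r_0/\prod_ia_X^i,\,0)$ at the first stage and fully uses every later test. Thus
every group has recall $r_0$.
\end{defn}

\begin{thm}[\bf Maximum Precision]\label{thm:precision}
The maximum precision under Equal Opportunity is
$(1+\sum_Xw_X\prod_i\beta_X^i)^{-1}$. It is attained by every Equal Opportunity
policy that has $y=0$ in all of its rules, and in particular by $\piOR$. If $k=1$
and all $u_X>0$, it is attained by no other policy.
\end{thm}
\begin{proof}
By Eq.~\eqref{eq:identity}, each factor $N/M$ in Eq.~\eqref{eq:costs} is at least
$\beta\ge0$, with equality if and only if $y=0$.
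\end{proof}

\section{Pipeline Efficiency: Combining Precision and Recall}
\subsection{One Number per Stage}\label{sec:reduction}
Once the true positive rate of a stage is fixed, Eq.~\eqref{eq:identity} tells us
which rule to use there.

\begin{lem}[\bf Best Rule for a Given Rate]\label{lem:stage}
For every $z\ge1$, the minimum of $N/M$ over rules with $M=1/z$ is
\[
\psi(z):=\begin{cases}
\dfrac{(1-b)-(a-b)z}{1-a} & \text{if } z<1/a,
  \quad\text{attained by }\Big(1,\dfrac{1/z-a}{1-a}\Big),\\[2ex]
\beta & \text{if } z\ge1/a,
  \quad\text{attained by }\Big(\dfrac1{az},0\Big).
\end{cases}
\]
\end{lem}
\begin{proof}
Both rules lie in $[0,1]^2$ and have $M=1/z$. By Eq.~\eqref{eq:identity} it
suffices to check that they minimize $y$. This is clear for the second. In the
first case $a<1$, and $x\le1$ forces $y\ge(1/z-a)/(1-a)$. Substituting into
Eq.~\eqref{eq:identity} gives the stated values.
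\end{proof}

We call $[1,1/a]$ and $[1/a,\infty)$ the \emph{pieces} of $\psi$. If $a<1$, the
two formulas agree at $z=1/a$, and if $a=1$, then $\psi$ is constant. So $\psi$ is
non-negative and has two properties:
\begin{itemize}
\item[(A)] on each piece, $\psi(z)=c-dz$ for constants $c,d\ge0$, with $d=0$ on
the unbounded piece;
\item[(B)] $\psi$ is non-increasing.
\end{itemize}
The exact algorithm uses (A), and the FPTAS uses (B).

\begin{defn}[\bf Schedule]
A \emph{schedule} consists of a row $z_X=(z_X^1,\dots,z_X^k)\in[1,\infty)^k$ for
each group, such that all rows have the same product. We identify it with the
policy that uses the rules of Lemma~\ref{lem:stage}.
\end{defn}
A schedule satisfies Equal Opportunity, and by Eq.~\eqref{eq:costs} its costs are
\begin{equation}\label{eq:schedule}
s=\prod_iz_X^i,\qquad v=1+\sum_Xw_X\Psi_X(z_X),
\qquad\text{where }\Psi_X(z_X):=\prod_i\psi_X^i(z_X^i).
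\end{equation}
Conversely, setting $z_X^i=1/M_X^i$ and applying Lemma~\ref{lem:stage} gives the
following.

\begin{obsr}\label{obs:schedule}
For every Equal Opportunity policy there is a schedule with the same $s$ and no
larger $v$.
\end{obsr}

\paragraph{An illustrative example:}
Take one stage and two groups, with $(a_A,b_A)=(\frac12,0)$,
$(a_B,b_B)=(\frac34,\frac14)$ and $w_A=w_B=\frac12$. Then
$\psi_A(z)=\max\{2-z,0\}$ and $\psi_B(z)=\max\{3-2z,\frac13\}$. The costs $(s,v)$
of the schedules form a polygonal path through $(1,2)$, $(\frac43,\frac32)$ and
$(2,\frac76)$, after which $v$ is constant. By convexity and monotonicity, each of
our objectives is optimized at one of these corners. For $g_{1/2}$ it is the
middle one, where $B$ fully uses the test and $A$ follows the rule $(1,\frac12)$.
At every corner some group does not randomize. We show next that this persists for
any number of stages.

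\subsection{An Exact Algorithm}\label{sec:exact}
Call an entry $z$ of a schedule \emph{integral} if $z\in\{1,1/a\}$, so that its
test is bypassed or fully used. Otherwise call it \emph{partial}. A partial entry
lies in the interior of a piece. Together with Observation~\ref{obs:schedule}, the
next lemma gives the structure result of \citet[Lemma 4.5]{bsv}.

\begin{lem}[\bf One Partial Stage per Group]\label{lem:exchange}
For every schedule there is one with the same $s$, no larger $v$, and at most one
partial entry in each row.
\end{lem}
\begin{proof}
Let $z,z'$ be two partial entries of a row. Replace them by $\lambda z$ and
$z'/\lambda$, which preserves the product. The values of $\lambda$ that keep both
in their pieces form a closed subinterval of $[1/z,z']$ containing $1$, and at
each endpoint one of the two entries is integral. On this interval, by (A), the
two entries contribute to $\Psi_X$ the factor
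\[
(c-dz\lambda)\Big(c'-\frac{d'z'}{\lambda}\Big)
=cc'+dd'zz'-c'dz\,\lambda-\frac{cd'z'}{\lambda}.
\]
This is concave in $\lambda$, so at some endpoint it is no larger than at
$\lambda=1$. Moving there does not increase $v$ and reduces the number of partial
entries. Repeat as long as some row has two of them.
\end{proof}

\begin{lem}[\bf One Integral Group]\label{lem:anchor}
Let $F(s,v)$ be convex and non-increasing in each variable. For every schedule
there is one with no smaller $F$ in which each row has at most one partial entry
and some row has none.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:exchange}. If some row has no partial entry we are done.
Otherwise multiply the one partial entry of every row by a common factor
$\lambda$, ranging over the closed interval that keeps all these entries in their
pieces. The result is again a schedule. By Eq.~\eqref{eq:schedule} and (A), both
$s$ and $v$ are affine in $\lambda$, so $F$ is convex in $\lambda$. If the
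interval is bounded, one endpoint is therefore at least as good as $\lambda=1$. If
it is unbounded, all the moving entries lie in unbounded pieces, so $v$ is
constant and the left endpoint is at least as good. At an endpoint, one of the
moving entries is integral.
\end{proof}

\begin{thm}[\bf Exact Algorithm]\label{thm:exact}
Among Equal Opportunity policies, a maximizer of $f_\alpha$ and a minimizer of
$g_\alpha$ exist and can be found in time
$O\big(|\cX|k2^k+|\cX|(|\cX|-1)k4^k\big)$. This is $O(k^{|\cX|}2^{k|\cX|})$.
\end{thm}
\begin{proof}
Let $F$ be $f_\alpha$ or $-g_\alpha$. For each group $Y$ and each of its at most
$2^k$ integral rows, let $s$ be the product of that row, and choose a row for
every other group $X$ as follows.
\begin{itemize}
\item Try every stage $i$ and every integral setting of the other $k-1$ entries,
and put $z_X^i=s/\prod_{j\ne i}z_X^j$.
\item Among the rows with $z_X^i\ge1$, keep one that minimizes $\Psi_X$. There is
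at least one such row, namely $(s,1,\dots,1)$.
\end{itemize}
Output the best of the resulting schedules. Every schedule of the form in
Lemma~\ref{lem:anchor} is matched by one of these with the same $s$ and no larger
$v$. By that lemma and Observation~\ref{obs:schedule}, the output is optimal.

For the running time, first tabulate $\prod_{j\ne i}z_X^j$ and
$\prod_{j\ne i}\psi_X^j(z_X^j)$ for all $X$, $i$ and integral settings. Adding one
stage at a time, this takes $O(|\cX|k2^k)$ operations, and each row can then be
evaluated in constant time. There are at most $|\cX|2^k$ starting rows, and at
most $(|\cX|-1)k2^{k-1}$ trials for each. The last claim is immediate for
$|\cX|=1$, and otherwise follows from $|\cX|^2\le5\cdot2^{|\cX|-2}$.
\end{proof}

\subsection{An FPTAS}\label{sec:fptas}
We now round every entry of a schedule up to a geometric grid. By (B), this costs
a little recall and no precision. Fix $\epsilon\in(0,\frac12]$.

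\begin{lem}[\bf Rounding Without Loss of Precision]\label{lem:dp}
Given $S\ge1$, in time $O(|\cX|k^3\epsilon^{-2}\log^2(2S))$ one can compute a list
of schedules, with their costs, such that the following holds. For every Equal
Opportunity policy $\pi$ with $s(\pi)\le S$, some schedule in the list has
$s\le(1+\epsilon)s(\pi)$ and $v\le v(\pi)$.
\end{lem}
\begin{proof}
Let $\gamma=1+\epsilon/(2k)$ and
$n=\lfloor\log_\gamma S\rfloor+k=O(k\epsilon^{-1}\log(2S))$. For $0\le j\le n$,
let $D_X(i,j)$ be the minimum of $\prod_{\ell\le i}\psi_X^\ell(\gamma^{h_\ell})$
over non-negative integers $h_1,\dots,h_i$ with sum $j$. Then
\[
D_X(1,j)=\psi_X^1(\gamma^j),\qquad
D_X(i,j)=\min_{0\le h\le j}D_X(i-1,j-h)\,\psi_X^i(\gamma^h).
\]
So all these values, and rows attaining the $D_X(k,j)$, can be found in time
$O(|\cX|kn^2)$. For each $j$, the rows attaining $D_X(k,j)$, $X\in\cX$, all have
product $\gamma^j$ and hence form a schedule. These $n+1$ schedules are our list.

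By Observation~\ref{obs:schedule} we may assume that $\pi$ is a schedule. Put
$j=\lfloor\log_\gamma s(\pi)\rfloor+k\le n$. In each row, round every entry up to
a power of $\gamma$. The exponents sum to an integer that is at most
$\log_\gamma s(\pi)+k$, and hence at most $j$. Raise the first exponent until they
sum to exactly $j$. No entry has decreased, so (B) gives
$D_X(k,j)\le\Psi_X(z_X)$ for every $X$. Thus schedule $j$ of the list has
$v\le v(\pi)$, and
\[
s=\gamma^j\le\gamma^ks(\pi)\le e^{\epsilon/2}s(\pi)\le(1+\epsilon)s(\pi).\qedhere
\]
\end{proof}

It remains to choose $S$ for each objective.

\begin{thm}[\bf FPTAS for Precision and Recall]\label{thm:fptas-f}
Let $\pi^*$ maximize $f_\alpha$ under Equal Opportunity. In time
$O(|\cX|k^3\epsilon^{-2}\log^2(1/\epsilon))$ one can find an Equal Opportunity
policy $\pi$ with $f_\alpha(\pi)\ge(1-\epsilon)f_\alpha(\pi^*)$.
\end{thm}
\begin{proof}
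Apply Lemma~\ref{lem:dp} with $S=1/\epsilon$, add $\piOR$ to the list, and output
the best member. If $s(\pi^*)\le S$, some member has value at least
$f_\alpha(\pi^*)/(1+\epsilon)\ge(1-\epsilon)f_\alpha(\pi^*)$. Otherwise
\begin{align*}
f_\alpha(\piOR)&\ge\alpha\,\pre(\pi^*)
  &&\rhd\text{ by Theorem~\ref{thm:precision}}\\
&\ge f_\alpha(\pi^*)-(1-\alpha)\epsilon
  &&\rhd\text{ since }\rec(\pi^*)<\epsilon\\
&\ge(1-\epsilon)f_\alpha(\pi^*)
  &&\rhd\text{ bypassing all tests shows }f_\alpha(\pi^*)\ge1-\alpha.\qedhere
\end{align*}
\end{proof}

\begin{thm}[\bf FPTAS for the Reciprocals]\label{thm:fptas-g}
Let $\pi^*$ minimize $g_\alpha$ under Equal Opportunity, and let
$a_{\min}=\min_{X,i}a_X^i$. In time $O(|\cX|k^5\epsilon^{-2}\log^2(2/a_{\min}))$
one can find an Equal Opportunity policy $\pi$ with
$g_\alpha(\pi)\le(1+\epsilon)g_\alpha(\pi^*)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:dp} with $S=s(\piOR)=1/r_0\le a_{\min}^{-k}$ and output the
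best member of the list. By Theorem~\ref{thm:precision}, a policy with $s>S$ is no
better than $\piOR$ in either cost, so we may assume $s(\pi^*)\le S$. Then some
member has $s\le(1+\epsilon)s(\pi^*)$ and $v\le v(\pi^*)$.
\end{proof}

\begin{rem}[\bf Bit Complexity]
For rational input, each table entry is a product of at most $k$ numbers of the
form $c-d\gamma^h$ with $h\le n$. It therefore has polynomial length, and both
schemes are fully polynomial in the bit model as well.
\end{rem}

\begin{rem}[\bf Other Objectives]
The proof of Theorem~\ref{thm:exact} applies to any convex $F(s,v)$ that is
non-increasing in each variable, given a way to evaluate it. The list in
Theorem~\ref{thm:fptas-g} does not depend on the objective at all. For every Equal
Opportunity policy, it contains one with at least the same precision and at least
$1/(1+\epsilon)$ times the recall.
\end{rem}

\section{Alternate Models}\label{sec:alternate}
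Suppose Equal Opportunity is required after every stage. The rules
$(\min_Ya_Y^i/a_X^i,\,0)$ meet this requirement and have $y=0$. So
Theorem~\ref{thm:precision} also recovers the finding of \citet{bsv} that the
stronger requirement costs no precision.

That paper additionally considers group-blind policies and Equalized Odds. Our
reduction chooses each group's rules separately and lets false positive rates
differ, so it does not cover those two extensions.

\section{Conclusions}
In terms of reciprocal true positive rates, Equal Opportunity says that the rows
of an array have a common product, and each stage contributes a non-increasing
factor with two affine pieces. Monotonicity of this factor gives the FPTAS. Its
affine pieces give an optimal policy in which each group randomizes at no more
than one stage, and some group does not randomize at all.

\end{document}
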